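# DESIGN CONDITIONS FOR CONSISTENCY IN CONCAVE REGRESSION

Claude

*Autonomous unpublished manuscript*

A continuous concave function $m$ on $[0,1]$ is observed at fixed points with independent centered errors, and is estimated by concave least squares. For dense designs and $1<p\le2$ we give a series condition on the design which is necessary and sufficient for strong consistency, uniformly over locally bounded sets of functions $m$, under all errors with bounded $p$th moments. For a single $m$ the condition is sufficient. When the variances are bounded, denseness of the design is necessary and sufficient for consistency in probability at every $m$. When the error tails are dominated by a variable with a finite $p$th moment, $p>1$, strong consistency holds if every interval receives order $n^{1/p}$ of the first $n$ points, and no smaller order guarantees it.

**1. Introduction and summary.** The least squares estimator of a concave function, introduced by Hildreth [8], is fitted to all the data at once. Observations crowded into one region can therefore act as a lever on the fit in a sparsely observed region. This paper asks how uneven the design can be before consistency is lost.

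Let $T=[0,1]$. An *interval* is a subinterval of $T$ of positive length, with or without its endpoints. Let $t_1,t_2,\dots$ be fixed points of $T$, repetitions allowed, and let $Y_k=m(t_k)+Z_k$. We use the following assumptions.

(A1) $m$ belongs to the class $\mathcal C$ of continuous concave functions on $T$.

(A2) The sequence $\{t_k\}$ is dense in $T$.

(A3) The errors $Z_1,Z_2,\dots$ are independent and have mean zero.

Let $m_n$ be the concave least squares estimator based on $Y_1,\dots,Y_n$, and let $N_n(I)$ count the indices $k\le n$ with $t_k\in I$. Hanson and Pledger [6] proved that, with probability one,

$$\max_{T}\,(m_n-m)_+ +\max_{[\alpha,\beta]}|m_n-m|\to0\qquad\text{for all }0<\alpha<\beta<1. \tag{1.1}$$

Besides (A1) and (A3), they assumed that $\liminf N_n(I)/n>0$ for every interval $I$, and that the following holds with $p=2$:

$$\sup_kP\{|Z_k|>y\}\le P\{X>y\}\ \text{ for all }y\ge0,\quad\text{where }X\ge0\text{ and }EX^p<\infty. \tag{1.2}$$

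They raised the question of whether their design condition is necessary, and argued informally that (A2) cannot replace it, by analogy with the monotone case [7].

Later work gave pointwise rates (Mammen [10]), limit laws (Groeneboom, Jongbloed and Wellner [5]), uniform rates (Dümbgen, Freitag and Jongbloed [2]) and consistency in several dimensions (Seijo and Sen [11]). In all of these the intervals under study receive a positive fraction of the observations. Bellec [1] allows arbitrary designs, but bounds the average squared error over the design points, which does not control an interval that fills slowly enough.

Our main theorem concerns convergence that is also uniform in $m$. Let $\mathcal C(a,b)$ consist of the $m\in\mathcal C$ with $|m|\le1$ on $[a,b]$. Using the same errors for every $m$, consider the statement

$$\sup_{m\in\mathcal C(a,b)}\ \max_{[\alpha,\beta]}|m_n-m|\to0\qquad\text{for all }0\le a<\alpha<\beta<b\le1. \tag{1.3}$$

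Let $\bar t_n(J)$ be the mean of those $t_1,\dots,t_n$ which lie in $J$, and let $S_n(J)$ be the sum of their squared deviations from it. Under (A2) define

$$\lambda_k(I)=\sup\left\{\frac1{N_n(J)}+\frac{|t_k-\bar t_n(J)|}{S_n(J)}\right\}, \tag{1.4}$$

the supremum being over all $n\ge k$ with $S_n(I)>0$ and all intervals $J\supset I\cup\{t_k\}$. This measures the largest weight that observation $k$ ever has in a straight line fitted on an interval containing $I$.

**THEOREM 1.** *Assume (A2) and let $1<p\le2$. The following are equivalent.*

(i) $\sum_k\lambda_k(I)^p<\infty$ *for every interval $I$.*

(ii) *Statement (1.3) holds almost surely for every error sequence satisfying (A3) and $\sup_kE|Z_k|^p<\infty$.*

*Under (i), for each such error sequence, almost surely (1.1) holds for all $m\in\mathcal C$.*

The design condition of [6] gives $\lambda_k(I)=O(1/k)$, so Theorem 1 contains the theorem of [6]. Condition (i) also holds for some designs in which $N_n(I)$ grows arbitrarily slowly (Section 6). The next two theorems give exact conditions for (1.1) itself. Write

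$$\Delta(x,h)=2m(x)-m(x-h)-m(x+h).$$

**THEOREM 2.** *Assume (A3) and $EZ_k^2\le\sigma^2$ for all $k$.*

(a) *Let $m\in\mathcal C$. Divide $[x-h,x+h]\subset T$ into $120$ equal cells, and suppose the interior of each contains at least $M\ge1$ of $t_1,\dots,t_n$. Then, with an absolute constant $C$,*

$$E\max_{|t-x|\le h/4}|m_n(t)-m(t)|^2\le C\{\Delta(x,h)^2+\sigma^2/M\}.$$

(b) *The convergence (1.1) holds in probability for every $m\in\mathcal C$ if and only if (A2) holds.*

**THEOREM 3.** *Let $p>1$, let $\nu_n$ be nondecreasing with $0<\nu_n\le n$, and consider designs for which*

$$\liminf N_n(I)/\nu_n>0\qquad\text{for every interval }I. \tag{1.5}$$

(a) *If $\liminf\nu_n/n^{1/p}>0$, then (A3), (1.2) and (1.5) imply that, almost surely, (1.3) holds and (1.1) holds for all $m\in\mathcal C$.*

(b) *If $\liminf\nu_n/n^{1/p}=0$, there are a design satisfying (1.5) and i.i.d. symmetric errors with $E|Z_1|^p<\infty$ such that, almost surely,*

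$$\limsup_n\ \min_{[\alpha,\beta]}m_n=+\infty\qquad\text{for all }m\in\mathcal C\text{ and }0<\alpha<\beta<1.$$

Thus, under the error assumptions of [6], their $n$ can be replaced by $\sqrt n$, and by nothing of smaller order.

Section 2 records the facts about the estimators that we need. Section 3 proves Theorem 1 through a deterministic comparison with straight line fits. Section 4 proves Theorems 2 and 3, Section 5 treats derivatives, and Section 6 discusses the scope of the results.

**2. The estimators.** Fix $n$, with at least two distinct design points. Fix real numbers $z_1,\dots,z_n$ and put $y_k=m(t_k)+z_k$. The concave minimizers of $\sum_{k\le n}(y_k-f(t_k))^2$ agree at the design points. As in [6], $f=m_n$ is the one that is linear between adjacent design points and is continued linearly to the ends of $T$. Put $e_k=y_k-f(t_k)$. The *knots* of $f$ are the two extreme design points and the points where its slope changes. We abbreviate $\sum_{k\le n}\omega(t_k)z_k$ to $\sum\omega z$, and similarly for other sums.

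A *window* with *core* $(s,s')$ is a function $\omega:T\to[0,1]$ equal to $1$ on $(s,s')$ and to $0$ off $[s,s']$. If the core contains two distinct design points, let $L_\omega z$ be the affine function $\ell$ minimizing $\sum\omega(z-\ell)^2$. When $\omega$ is the indicator of $J$ this is

$$L_Jz(t)=A_J(z)+B_J(z)(t-\bar t_n(J)),$$

where

$$A_J(z)=\sum_{t_k\in J}\frac{z_k}{N_n(J)},\qquad B_J(z)=\sum_{t_k\in J}\frac{(t_k-\bar t_n(J))z_k}{S_n(J)}.$$

Define

$$R_n(I)=\sup_{J\supset I}\{|A_J(z)|+|B_J(z)|\}.$$

By Jacobi's classical formula, $L_\omega z$ is the average of the lines through $(t_i,z_i)$ and $(t_j,z_j)$, $t_i<t_j$, with weights $\omega(t_i)\omega(t_j)(t_i-t_j)^2$. These weights are affine in each of $\omega(s)$ and $\omega(s')$ separately. Hence

$$L_\omega z\text{ is a convex combination of the lines }L_Jz,\quad (s,s')\subset J\subset[s,s']. \tag{2.1}$$

The quantity $S_n(J)$ is nondecreasing in $n$ and in $J$. If each outer third of $I$ contains at least $M$ of $t_1,\dots,t_n$, pairing these points gives

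$$S_n(I)\ge M|I|^2/18. \tag{2.2}$$

In particular $S_n(I)\to\infty$ under (A2).

The minimizing property of $f$ says that

$$\textstyle\sum eg\le0\quad\text{whenever }f+\varepsilon g\text{ is concave for small }\varepsilon>0. \tag{2.3}$$

The next lemma is a form of the standard characterization [5, Lemma 2.6]. The device of fractional weights at the knots appears in Feng, Chen, Han, Carroll and Samworth [3, Section S1].

**LEMMA 1.** *At every knot $\tau$ we have $\sum_{t_k>\tau}e_k\le0$. For knots $\tau<\tau'$ there is a window $\omega$ with core $(\tau,\tau')$ such that $\sum\omega e\ell=0$ and $\sum\omega e\ell_+\ge0$ for every affine $\ell$.*

PROOF. By (2.3), $e$ is orthogonal to affine functions, and $H(s)=\sum e_k(s-t_k)_+$ is nonnegative on the real line and vanishes at the knots. Its one-sided derivatives at a knot $\tau$ give

$$\sum_{t_k<\tau}e_k\le0\le\sum_{t_k\le\tau}e_k .$$

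This proves the first assertion. It also provides $\phi\in[0,1]$ such that $\omega_\tau=1_{\{t<\tau\}}+\phi1_{\{t=\tau\}}$ satisfies $\sum\omega_\tau e=0$. As $H(\tau)=0$, we get $\sum\omega_\tau e\ell=0$ for all affine $\ell$.

Take $\omega=\omega_{\tau'}-\omega_\tau$. Then $\sum\omega e\,(s-t)_+$ equals $H(s)$ for $\tau<s<\tau'$ and is zero otherwise. Finally, $(t-s)_+$ differs from $(s-t)_+$ by an affine function. ∎

**3. Proof of the main theorem.** The first three lemmas of this section are deterministic.

Let $U=[u,u+5\eta]\subset T$, and suppose that each of its open fifths $I_1,\dots,I_5$ contains two distinct design points. Let $\rho_n(U)$ be the supremum of the following quantities, in which $c$ is $u+\eta$ or $u+4\eta$:

(a) $|A_J(z)|$, for $J\supset I_3$;

(b) $|L_Jz(c)|$, for $J$ of length at least $\eta$ with $c$ as an endpoint;

(c) $|\sum\omega gz|/\sum\omega g$, where $\omega$ is a window whose core contains $[c-\eta,c+\eta]$ and, for some real $\theta$,

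$$g(t)=(1-\theta(t-c))_+,\qquad \textstyle\sum\omega g\,(t-c)=0. \tag{3.1}$$

Note that $\rho_n(U)$ does not depend on $m$.

**LEMMA 2.** *For every $m\in\mathcal C$,*

$$\min_U|m_n-m|\le\rho_n(U)\le\max_jR_n(I_j).$$

PROOF. The second inequality is clear for (a) and (b). In (c), $\omega'=\omega1_{\{g>0\}}$ is a window whose core contains some $I_j$, and $g$ is affine where $\omega'>0$. The normal equations and (3.1) give

$$\textstyle\sum\omega gz=\sum\omega g\,L_{\omega'}z=L_{\omega'}z(c)\sum\omega g,$$

and (2.1) applies.

For the first inequality, suppose first that both $[u,u+2\eta]$ and $[u+3\eta,u+5\eta]$ contain knots. Lemma 1 gives a window supported in $U$, with core containing $I_3$, such that $\sum\omega(f-m)=\sum\omega z$. The continuous function $f-m$ therefore takes the value $\sum\omega z/\sum\omega$ somewhere in $U$. This value is a convex combination of averages of type (a).

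Otherwise, for one of the two choices of $c$, the interval $[c-\eta,c+\eta]$ lies strictly between consecutive knots. Let $\omega$ be the window of Lemma 1 for these knots, so that $f$ is affine on its support. We show that $|f(c)-m(c)|\le\rho_n(U)$.

The sum in (3.1) is continuous in $\theta$ and tends to $\mp\infty$ as $\theta\to\pm\infty$. Choose $\theta$ to make it zero. Since $\sum\omega ge\ge0$, Jensen's inequality gives

$$f(c)=\frac{\sum\omega gf}{\sum\omega g}\le\frac{\sum\omega g(m+z)}{\sum\omega g}\le m(c)+\rho_n(U).$$

For the lower bound, one of the windows $\omega1_{\{t\le c\}}$ and $\omega1_{\{t>c\}}$, say $\omega'$, has $\sum\omega'e\le0$. By Lemma 1 it also has $\sum\omega'e|t-c|\ge0$. Let $N$, $\bar t$ and $S$ be the count, mean and sum of squared deviations weighted by $\omega'$. For any vector $v$ we have $L_{\omega'}v(c)=\sum\omega'Kv$, where, on the side of $c$ carrying $\omega'$,

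$$K(t)=\frac1N+\frac{(c-\bar t)^2}{S}-\frac{|c-\bar t|}{S}\,|t-c|.$$

Hence $L_{\omega'}e(c)\le0$, that is,

$$f(c)\ge L_{\omega'}m(c)+L_{\omega'}z(c).$$

By (2.1) and (b), the last term is at least $-\rho_n(U)$.

Since $\sum\omega'K|t-c|=0$, the function $K$ vanishes at a point $s\in T$ on that side of $c$. Let $\ell$ be the affine function agreeing with $m$ at $s$ and $c$. By concavity $K(m-\ell)\ge0$ on that side. Therefore $L_{\omega'}m(c)\ge\ell(c)=m(c)$, which completes the proof. ∎

**LEMMA 3.** *Let $[x-h,x+h]\subset T$, and let $U_1,U_2,U_3$ be its first, sixth and eighth closed eighths. If $\rho=\max_i\rho_n(U_i)$ is defined, then*

$$\max_{|t-x|\le h/4}|m_n(t)-m(t)|\le4\Delta(x,h)+7\rho. \tag{3.2}$$

*If $w_m$ is the modulus of continuity of $m$ and $0<\delta\le\frac13$, then*

$$\max_T(m_n-m)\le3\max_{[\delta,1-\delta]}|m_n-m|+2w_m(\delta). \tag{3.3}$$

PROOF. Subtract a supporting line of $m$ at $x$ from both $m$ and $f$, so that $-\Delta\le m\le0$ on $[x-h,x+h]$. Lemma 2 gives $u_i\in U_i$ with $-\Delta-\rho\le f(u_i)\le\rho$. If $|t-x|\le h/4$, then $u_1\le t\le u_2$, and concavity gives

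$$-\Delta-\rho\le f(t)\le f(u_2)+\frac{u_2-t}{u_3-u_2}\,[f(u_2)-f(u_3)]\le\rho+3(\Delta+2\rho).$$

This proves (3.2). For (3.3), use $f(t)\le\max\{f(\delta),2f(\delta)-f(2\delta)\}$ on $[0,\delta]$, and its mirror image near $1$. ∎

**LEMMA 4.** *Assume (A2), and let $z_1,z_2,\dots$ be any real sequence. Then (1.3) holds for both error sequences $z$ and $-z$ if and only if $R_n(I)\to0$ for every interval $I$. In that case (1.1) holds for every $m\in\mathcal C$.*

PROOF. Suppose $R_n(I)\to0$ for all $I$. By Lemma 2, $\rho_n(U)\to0$ for all $U$. As $h\to0$, $\Delta(x,h)\to0$ uniformly in $x\in[\alpha,\beta]$. This holds for each $m\in\mathcal C$. It also holds uniformly over $\mathcal C(a,b)$, whose members have a common Lipschitz constant near $[\alpha,\beta]$. Cover $[\alpha,\beta]$ by finitely many intervals $|t-x|\le h/4$, and let $n\to\infty$ and then $h\to0$ in (3.2). Together with (3.3) this gives (1.3) and (1.1).

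Conversely, assume (1.3) for $z$ and $-z$. Choose $a<\alpha<\beta<b$ in the interior of $I$, and write $[\alpha,\beta]=[x-3\eta,x+3\eta]$. Let $\varepsilon_n\to0$ bound the supremum in (1.3) for both signs, and put $\delta_n=3\varepsilon_n/\eta$. Take $n$ so large that $I$ contains design points below $a$ and above $b$. Fix $J\supset I$, and now let $f$ be the concave least squares fit to the points $(t_k,z_k)$ with $t_k\in J$.

We first show that

$$|f|\le\varepsilon_n\quad\text{on }[\alpha,\beta]. \tag{3.4}$$

Let $r<r'$ be the extreme design points in $J$, and for $\Lambda>0$ put

$$m(t)=-\Lambda\sum_{t_k\le r}(t_k-t)_+-\Lambda\sum_{t_k\ge r'}(t-t_k)_+ .$$

This function vanishes on $[r,r']$, so it belongs to $\mathcal C(a,b)$. Let $d$ equal $f$ at the design points in $J$. At any other design point let $d$ be the mean of the $z_k$ observed there, and interpolate linearly. For large $\Lambda$ the function $m+d$ is concave on the range of the design. For the data $m(t_k)+z_k$, it minimizes the sum of squares over $J$ among concave functions, and it minimizes the remaining sum among all functions. Hence $m_n-m=f$ on $[r,r']$, and (3.4) follows.

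By concavity and (3.4), every supporting line of $f$ at a point of $[x-2\eta,x+2\eta]$ has its slope, and its values on $T$, bounded in absolute value by $\delta_n$. Thus $A_J(z)=A_J(f)\le\delta_n$. The same is true of $-z$, and $I$ was arbitrary, so

$$\sup_{J\supset I'}|A_J(z)|\to0\qquad\text{for every interval }I'. \tag{3.5}$$

It remains to bound $B_J(z)$. By reflection we may suppose $\bar t_n(J)\le x$. Let $\tau$ be the first knot of $f$ beyond $x+2\eta$, and let $\ell$ be the affine function equal to $f$ on $[x+2\eta,\tau]$. Put

$$J'=J\cap(x+\eta,1],\qquad J''=J\cap(\tau,1].$$

Then $N_n(J')\le S_n(J)/\eta^2$. Both $J'$ and $J'\setminus J''$ contain $(x+\eta,x+2\eta)$. So by (3.5), $|\sum_{t_k\in J''}z_k|\le\delta_n'N_n(J')$, where $\delta_n'\to0$ does not depend on $J$.

Let $f_1$ equal $f$ to the left of $\tau$ and $\ell$ to the right. Its slopes are at least $-\delta_n$, so $B_J(f_1)\ge-\delta_n$. On $J''$ we have $f\le\ell$ and $0\le t-\bar t_n(J)\le1$. The first assertion of Lemma 1 now gives

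$$S_n(J)B_J(f-f_1)\ge\sum_{t_k\in J''}(f-\ell)(t_k)\ge\sum_{t_k\in J''}(z_k-\ell(t_k))\ge-(\delta_n'+\delta_n)N_n(J').$$

Therefore

$$B_J(z)=B_J(f)\ge-\delta_n-(\delta_n+\delta_n')/\eta^2.$$

The same bound holds for $-z$. With (3.5) this proves $R_n(I)\to0$. ∎

Fix $I$. For $S_n(I)>0$, let $\mathcal W_n$ be the finite set of coefficient vectors $w=(w_k)$ of the linear forms $A_J$ and $B_J$, $J\supset I$, with $w_k=0$ for $k>n$. Let $\mathcal W=\bigcup_n\mathcal W_n$. Every $w\in\mathcal W$ satisfies $|w_k|\le\lambda_k=\lambda_k(I)$.

**LEMMA 5.** *Under (A2) and (A3) there is an absolute constant $C$ such that, for $1<p\le2$ and all $j$,*

$$E\sup_{w\in\mathcal W}\Big|\sum_{k>j}w_kZ_k\Big|\le C\Big(\sum_{k>j}\lambda_k^p\,E|Z_k|^p\Big)^{1/p}.$$

PROOF. Each $w$ has the form $k\mapsto(u+vt_k)1\{k\le n,\ t_k\in J\}$. Its subgraph is a fixed Boolean combination of five half-spaces in the coordinates $(k,t_k,y)$. So $\mathcal W$ is a VC-subgraph class with envelope $\lambda$, and its index is bounded by an absolute constant.

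For such a class, any finitely supported probability $Q$ and $0<\varepsilon<1$, the $L_2(Q)$ covering number at radius $\varepsilon\|\lambda\|_{L_2(Q)}$ is at most $C\varepsilon^{-C}$ [12, Theorem 2.6.7]. Given finitely many reals $x_k$, take $Q\{k\}$ proportional to $x_k^2$. Dudley's entropy bound [12, Corollary 2.2.8] then gives, for independent random signs $\xi_k$,

$$E\sup_w\Big|\sum\xi_kw_kx_k\Big|\le C\Big(\sum\lambda_k^2x_k^2\Big)^{1/2}\le C\Big(\sum\lambda_k^p|x_k|^p\Big)^{1/p}.$$

Symmetrization and Jensen's inequality prove the lemma for finite subsets of $\mathcal W$. Monotone convergence extends it to $\mathcal W$. ∎

PROOF OF THEOREM 1. Assume (i). The coordinates of the vectors in $\mathcal W_n$ are bounded by $1/N_n(I)+1/S_n(I)$, which tends to zero. Hence for every $j$,

$$\limsup_nR_n(I)\le2\sup_{w\in\mathcal W}\Big|\sum_{k>j}w_kZ_k\Big|.$$

By Lemma 5 the expectation of the right side tends to zero as $j\to\infty$. So almost surely $R_n(I)\to0$ for all $I$ with rational endpoints, and therefore for all $I$. Lemma 4 gives (ii) and the final assertion.

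Now suppose $\sum\lambda_k(I)^p=\infty$ for some $I$. Put $\mu_k=\min(\lambda_k,1)$ and $Z_k=\xi_k\chi_k/\mu_k$. Here the $\xi_k$ are random signs, the $\chi_k$ are Bernoulli variables with means $\mu_k^p$, and all are independent. Then $E|Z_k|^p=1$, and almost surely $\chi_k=1$ infinitely often.

For each $k$ choose $n\ge k$ and $w^{(k)}\in\mathcal W_n$ with $|w_k^{(k)}|\ge\lambda_k/3$. Given $j$, condition on all the $\chi_i$, and let $k\ge j$ be the first index with $\chi_k=1$. Whatever the other signs are, at least one value of $\xi_k$ gives $|\sum_iw_i^{(k)}Z_i|\ge\frac13$. Thus

$$P\{\sup_{n\ge j}R_n(I)\ge\tfrac13\}\ge\tfrac12\qquad\text{for every large }j.$$

If (1.3) held almost surely for $Z$, it would also hold for $-Z$, which has the same law. Lemma 4 would then give $R_n(I)\to0$ almost surely, a contradiction. ∎

**4. Proofs of Theorems 2 and 3.** We use Doob's inequality in the following form. Let $X_1,X_2,\dots$ be finitely many independent centered variables with $EX_i^2\le\sigma^2q_i$, $q_i>0$. Let $W(0)=0$ and $W(q_1+\dots+q_i)=X_1+\dots+X_i$, with $W$ linear in between and constant afterwards. The partial sums before time $r$, followed by $W(r)$, form a martingale. Therefore

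$$E\sup_{q\le r}W(q)^2\le4\sigma^2r,\qquad E\sup_{q\ge r}\frac{W(q)^2}{q^2}\le\frac{16\sigma^2}r. \tag{4.1}$$

The second bound follows from the first by summing over the ranges $2^jr\le q<2^{j+1}r$.

**LEMMA 6.** *Assume (A3) and $EZ_k^2\le\sigma^2$. If each open fifteenth of $U$ contains at least $M\ge1$ of $t_1,\dots,t_n$, then $E\rho_n(U)^2\le C\sigma^2/M$, with $C$ absolute.*

PROOF. We may take $M$ to be an integer. We treat the three kinds of quantity in turn.

(a) Cut an interval $J\supset I_j$ at a fixed point of trisection of $I_j$. This writes $A_J$ as a convex combination of two averages. Each is over an initial segment, of length at least $M$, of a fixed ordering of observations. By (4.1),

$$E\sup_{J\supset I_j}A_J(Z)^2\le32\sigma^2/M,\qquad j=1,\dots,5. \tag{4.2}$$

(b) Fix $c$, the side of $c$ on which $J$ lies, and whether $c\in J$. Relabel the eligible observations by their distances $d_1\le d_2\le\cdots$ from $c$, and let $k_0$ be the number with $d_i<\eta$. Then $J$ contains exactly the first $k$ of them, for some $k\ge k_0$. With bars denoting means of the first $k$ terms,

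$$L_JZ(c)=\bar Z_k-\bar d_k\frac{C_k}{S_k},\qquad C_k=\sum_{i\le k}(d_i-\bar d_k)Z_i,\qquad S_k=\sum_{i\le k}(d_i-\bar d_k)^2.$$

The term $\bar Z_k$ is controlled by (4.1). For $k\le K$ write

$$C_k=\sum_{i\le k}(d_i-\bar d_i)Z_i-\sum_{i\le k}(\bar d_k-\bar d_i)Z_i.$$

The ratios $(\bar d_k-\bar d_i)/(\bar d_K-\bar d_i)$, with $0/0=0$, lie in $[0,1]$ and are nonincreasing in $i$. By summation by parts, the second sum is at most

$$\max_{j\le K}\Big|\sum_{i\le j}(\bar d_K-\bar d_i)Z_i\Big|$$

in absolute value. Since $S_i-S_{i-1}\ge(d_i-\bar d_i)^2$, we have $\sum_{i\le K}(d_i-\bar d_i)^2\le S_K$. The triangle inequality then gives $\sum_{i\le K}(\bar d_K-\bar d_i)^2\le4S_K$. Doob's inequality yields $E\max_{k\le K}C_k^2\le36\sigma^2S_K$, and summing over dyadic ranges of $S_k$ yields

$$E\max_{k\ge j}(C_k/S_k)^2\le144\sigma^2/S_j,\qquad j\ge k_0. \tag{4.3}$$

Let $k_{l+1}$ be the first $k$, if any, with $\bar d_k\ge2\bar d_{k_l}$. Splitting the first $k'$ distances into the first $k$ and the rest, the sum of squares between the two groups gives

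$$S_{k'}\ge\frac{(\bar d_{k'}-\bar d_k)^2}{1/k-1/k'}.$$

Hence $\bar d_{k_{l+1}}^{\,2}/S_{k_{l+1}}\le4(1/k_l-1/k_{l+1})$. Also $\bar d_{k_0}^{\,2}/S_{k_0}\le18/M$ by (2.2). Applying (4.3) on each range $k_l\le k<k_{l+1}$ and telescoping,

$$E\max_{k\ge k_0}\Big(\bar d_k\frac{C_k}{S_k}\Big)^2\le576\,\sigma^2\sum_l\frac{\bar d_{k_l}^{\,2}}{S_{k_l}}\le\frac{C\sigma^2}M.$$

(c) Move the origin to $c$. By reflection it suffices to treat $\theta\ge0$. Put $G=\sum\omega g$, so that $G\ge M$, and write

$$\sum\omega gZ=\sum\omega\min(g,1)Z+\theta\sum_{t<0}\omega|t|Z.$$

The function $\omega\min(g,1)$ is a mixture of indicators of intervals containing $(-\eta,0)$. So the first term, divided by $G$, is controlled by (4.2).

For the second term let $\theta>0$. Group the observations with $t<0$ by location, in order of increasing $|t|$. For the $i$th group let $X_i$ be the sum of $|t_k|Z_k$ and $q_i$ the sum of $t_k^2$. The second term is then $\theta W(Q)$, where $Q=\sum_{t<0}\omega t^2$. By (3.1),

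$$\theta^2Q\le V:=\sum_{t>0}\omega g\,\theta t.$$

Suppose $\Gamma\le G<2\Gamma$, where $\Gamma=2^jM$ and $j\ge0$. Let $s_1\le s_2\le\cdots$ be the positive design points with multiplicity, continued by $+\infty$. Put $D=s_{4\Gamma}$, and let $\psi(v)=v$ for $v<1$ and $\psi(v)=0$ otherwise. We claim that

$$V\le\sum_{i<4\Gamma}\psi(\theta s_i)+4\Gamma\psi(\theta D). \tag{4.4}$$

The first sum covers the points below $D$. The points $t\ge D$ contribute nothing if $\theta D\ge1$, and at most $G\le4\Gamma\theta D$ if $\frac12<\theta D<1$. If $\theta D\le\frac12$, then $\omega$ vanishes beyond $D$, since otherwise $4\Gamma$ points would have $\omega g\ge\frac12$ and $G$ would be at least $2\Gamma$. In that case the contribution is at most $G\theta D$. This proves (4.4).

If $2^{l-1}<\theta\le2^l$, then $\psi(\theta s)\le2^ls\,1\{2^ls<2\}$, and these bounds sum to at most $4$ over all integers $l$. Thus $V\le V_{jl}$ for nonrandom numbers with $\sum_lV_{jl}\le32\cdot2^jM$. Since $Q\le4^{1-l}V_{jl}$, (4.1) gives

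$$E\sup\Big(\frac{\theta W(Q)}G\Big)^2\le\sum_{j,l}\frac{4^l}{(2^jM)^2}\cdot4\sigma^2\,4^{1-l}V_{jl}\le\frac{1024\,\sigma^2}M.\qquad∎$$

PROOF OF THEOREM 2. Part (a) follows from (3.2) and Lemma 6. Under (A2), we may let $M\to\infty$ with $n$ for fixed $x$ and $h$. A finite covering of $[\alpha,\beta]$, followed by $h\to0$ and (3.3), gives (1.1) in probability. If (A2) fails, all the $m_n$ are affine on some fixed interval, so (1.1) fails for $m(t)=-t^2$. ∎

PROOF OF THEOREM 3. (a) We use the truncation method of Fuk and Nagaev [4]. Fix $I$; constants may now depend on $I$, the design and the errors. By (1.5) and (2.2), for large $n$ each of the at most $2n^2$ vectors $w\in\mathcal W_n$ satisfies

$$\max_k|w_k|\le Cn^{-1/p},\qquad\sum w_k^2\le Cn^{-1/p}.$$

Put $q=\min(p,2)$. Then $\sum E|w_kZ_k|^q\le v_n:=Cn^{-\gamma}$. Here $\gamma=1/p$ if $p\ge2$, and $\gamma=(p-1)/2$ if $p<2$, by Hölder's inequality.

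Given $\varepsilon>0$, let $y=\gamma\varepsilon/4$ and $X_k=w_kZ_k1\{|w_kZ_k|\le y\}$. By (1.2) and the Borel–Cantelli lemma, $\max_{k\le n}|Z_k|=o(n^{1/p})$ almost surely. So eventually the truncation changes no term, for any $w\in\mathcal W_n$. Moreover,

$$\Big|\sum EX_k\Big|\le y^{1-q}v_n\to0,\qquad\sum EX_k^2\le y^{2-q}v_n.$$

For $s>0$ and $|x|\le y$ we have $e^{sx}\le1+sx+x^2e^{sy}/y^2$. Choosing $e^{sy}=1/v_n$ gives

$$P\Big\{\Big|\sum(X_k-EX_k)\Big|>\varepsilon\Big\}\le2\exp(y^{-q})\,v_n^{\varepsilon/y}=O(n^{-4}).$$

This is summable over $w\in\mathcal W_n$ and $n$. Hence almost surely $R_n(I)\to0$ for all $I$, and Lemma 4 applies.

(b) Let $n_0=0$. For $j\ge1$ define, in terms of an integer $n_j$,

$$x_j=(n_j/j^4)^{1/p},\qquad\pi_j=j^2/n_j,\qquad G_j=n_{j-1}+\lceil\nu_{n_j}\rceil+2,\qquad K_j=\lfloor n_j/(20j)\rfloor.$$

Because $\liminf\nu_n/n^{1/p}=0$, the $n_j$ can be chosen successively so that

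$$x_j\ge jG_j,\qquad G_j\le n_j/(20j),\qquad\pi_j\le2^{-j-1}.$$

Let the errors be i.i.d., taking each of the values $\pm x_j$ with probability $\pi_j$, and the value $0$ otherwise. Then $E|Z_1|^p=2\sum j^{-2}<\infty$.

Stage $j$ of the design consists of the indices $n_{j-1}<k\le n_j$. With $l_j=\lfloor n_j/2\rfloor$, they are assigned as follows.

1. The first $\lceil\nu_{n_j}\rceil$ indices of the stage, and those beyond $l_j$, are *filling* indices. They receive successive terms of one fixed equidistributed sequence.
2. The $K_j$ indices ending at $l_j$ are *trial* indices, with $t_k=2^{k-l_j-1}$.
3. The remaining indices, which precede the trials, alternate between the points $0$ and $1$. Each endpoint receives at least $n_j/5$ of them.

The number of filling indices up to $n$ is at least $n/2$ during the opening run of stage $j$, and at least $\nu_{n_j}$ during the rest of that stage. It is therefore always at least $\nu_n/2$, and (1.5) holds.

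Let $\kappa$ be the first trial index of stage $j$ with $Z_\kappa=x_j$. It exists with probability tending to one, since $K_j\pi_j\to\infty$. Let $g$ be the tent function with $g(0)=g(1)=0$ and peak $g(t_\kappa)=1$. The trial points grow geometrically, so $\sum_{i\le\kappa}g(t_i)\le G_j$. Given $\kappa$, each earlier $|Z_i|$ has conditional mean at most $2E|Z_1|$. By Markov's inequality, with probability tending to one, $\kappa$ exists and

$$\sum_{i\le\kappa}g(t_i)Z_i\ge x_j/2,\qquad\sum_{i\le\kappa}|Z_i|\le n_j\sqrt j.$$

Almost surely, then, this happens for infinitely many $j$.

For such a $j$ let $f=m_\kappa$, $\Lambda=\max_Tf$ and $\|m\|=\max_T|m|$. By (2.3), $\sum gf\ge\sum gY$, so $\Lambda\ge j/2-\|m\|$ when $j$ is large. At most $G_j+K_j\le n_j/(10j)$ of the first $\kappa$ design points lie in $(0,1)$. The identities $\sum(1-t)e=\sum te=0$ therefore give

$$\min\{f(0),f(1)\}\ge-5(\|m\|+\sqrt j)-\Lambda/(2j)=-o(\Lambda).$$

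By concavity, $f(t)\ge\Lambda\min(t,1-t)-o(\Lambda)$ uniformly in $t$. This proves (b). ∎

**5. Derivatives.** The interior conclusions about slopes in [6] carry over to the present designs by the usual argument.

**COROLLARY.** *Assume (A1), together with either condition (i) and the design and error assumptions of Theorem 1, or the assumptions of Theorem 3(a). Almost surely, for all $0<t<1$,*

$$m'(t+)\le\liminf m_n'(t+)\le\limsup m_n'(t-)\le m'(t-).$$

*If $m$ is differentiable on $(0,1)$, then almost surely both one-sided derivatives of $m_n$ converge to $m'$ uniformly on compact subsets of $(0,1)$.*

PROOF. For small $h>0$,

$$\frac{m_n(t+h)-m_n(t)}h\le m_n'(t+)\le m_n'(t-)\le\frac{m_n(t)-m_n(t-h)}h.$$

Apply (1.1) and let $h\to0$. A differentiable concave function has a continuous derivative, which gives the uniformity. ∎

**6. Concluding remarks.** Condition (i) resembles the classical criteria for weighted averages, such as that of Jamison, Orey and Pruitt [9], in depending on the largest weight each observation receives. It forces no rate of growth on $N_n(I)$. To see this, place an equidistributed sequence along any infinite set of indices, however sparse, and put all other observations at one point $x_0$. Suppose $F$ terms of the sequence have been used by time $n$, and $S_n(I)>0$. Then $N_n(J)$ and $S_n(J)$ are at least $c_IF$ for all $J\supset I$, with $c_I>0$. So the $j$th term of the sequence has $\lambda=O(1/j)$. For the $i$th observation at $x_0$, the intervals in (1.4) satisfy $N_n(J)\ge i$ and $|x_0-\bar t_n(J)|\le F/i$, so $\lambda=O(1/i)$. Thus (i) holds for every $p>1$.

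The necessity in Theorem 1 concerns the uniform statement (1.3). Its proof uses regression functions that are very steep outside $[a,b]$. We do not claim that (i) is necessary for (1.1) at each fixed $m$, and a design-by-design criterion for that weaker property is not obtained here.

Theorem 2(a) places no upper bound on the number of points in a cell, and no condition on the design outside $[x-h,x+h]$. Suppose $m'$ is Lipschitz near an interior point $x$, $h=n^{-1/5}$, and each cell contains at least a constant times $nh$ points. The mean squared error at $x$ is then $O(n^{-4/5})$. This is the rate familiar from [5] and [10], obtained from bounded variances and a local lower bound on the design alone.

Hanson and Pledger expected inconsistency to arise from downward bending of the fit, and noted that concavity allows no corresponding upward bending. Theorem 3(b) shows that the fit can nevertheless diverge upward at all interior points at once. Design points in geometric progression near an endpoint let a single large observation lift the whole curve.
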